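# A Note on Recovery Times and False Components in Sparse Inverse Scale Space Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the singular basis of a compact injective operator, $\ell^1$-regularization with parameter $\alpha$ and the inverse scale space flow at time $1/\alpha$ apply the same thresholds. We determine how much of this agreement survives in other orthonormal bases.

For exact data and a solution with $k$ nonzero coefficients, the flow reaches the solution by time $\mathcal N\tau$. Here $\tau$ is a stability constant, which is finite under the usual source condition, and $\mathcal N\le 2k-1$ counts the scales among the weighted coefficients. For unit weights the constant $2k-1$ is optimal for every such operator of infinite rank, already in bases arbitrarily close to the singular one. For every sparse solution, a suitable operator attains the factor $\mathcal N$ up to an absolute constant.

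If $\ell^1$-regularization with one parameter identifies all sign patterns with given support and moduli at noise level $\delta$, then the flow does so below the level $\delta/(1+\mathcal N)$. This loss is sharp up to an absolute constant. The same construction shows that the factor $\log k$ in the sign consistency theorem of Osher, Ruan, Xiong, Yao and Yin cannot be removed. If $\ell^1$-regularization is only known to succeed for the true sign pattern, the flow can miss the support at all times under arbitrarily small noise.

## 1. Introduction

Sparse regularization serves to approximate the solution of an inverse problem, and also to decide which of its coefficients are nonzero. Inverse scale space methods are attractive for the second task because they do not shrink the coefficients they select. We refer to [4, 7, 12] for the theory and to [1] for their appearance in the training of neural networks.

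Let $A:X\to Y$ be a compact injective operator between real Hilbert spaces, let $(\phi_j)$ be an orthonormal basis of $X$, and fix weights with $\inf_j w_j>0$. We write $b_j=A\phi_j$ and $Bc=\sum_j c_jb_j$, and $B_I$ for the restriction of $B$ to an index set $I$. The variational method computes the solution $c^\alpha$ of

$$\frac12\|Bc-y\|^2+\alpha\sum_j w_j|c_j|\to\min. \tag{1.1}$$

The inverse scale space method follows the flow

$$w_j\dot s_j(t)=\langle b_j,y-Bc(t)\rangle,\qquad s_j(t)\in\operatorname{sign}(c_j(t)),\qquad s_j(0)=0, \tag{1.2}$$

where $\operatorname{sign}(0)=[-1,1]$. The true solution $\hat c$ has a support $S$ with $k\ge1$ elements and signs $\hat s_j=\pm1$ on $S$. A nonzero reconstructed coefficient outside $S$ is called a *false component*. For exact data $y=B\hat c$, the *recovery time* $T$ is the first time with $c(T)=\hat c$.

Burger [4] observed that the Bregman distance estimate for (1.2), which is of order $1/t$, says nothing about false components. He expected the two methods to treat them alike, and supported this by solving both in the singular basis. There they apply the same thresholds at $t=1/\alpha$, and $T=\max_{j\in S}w_j/(\sigma_j^2|\hat c_j|)$ in terms of the singular values $\sigma_j$.

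Part of this expectation has been confirmed. Estimates in norm are available for Bregman iterations (cf. [9]). In finite dimensions the flow has finitely many jumps [7], and for unit weights the two methods determine each other if $(B^*B)^{-1}$ is diagonally dominant [6].

The work closest to ours is that of Osher, Ruan, Xiong, Yao and Yin [12]. They use unit weights and an irrepresentability condition for all sign patterns on $S$ (cf. [13]), and obtain

$$T\le\frac{4+2\log k}{\lambda_{\min}(B_S^*B_S)\,\min_{j\in S}|\hat c_j|}. \tag{1.3}$$

From this they deduce sign consistency under Gaussian noise, with a factor $\log k$ in the required signal strength. The theory for (1.1) differs in two respects. Irrepresentability is needed only for the true sign pattern (cf. [10, 15]), and the row sum norm of $(B_S^*B_S)^{-1}$ takes the place of $(\log k)/\lambda_{\min}$ (cf. [14]). Comparisons of sufficient conditions, such as these or the recent one in [8], do not tell whether the methods really differ. We shall see that both differences are real.

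The size of the gap is governed by the following quantity. Given positive numbers $m=(m_j)_{j\in S}$, arrange the products $w_jm_j$ as $\mu_1\le\dots\le\mu_k$ and put $M_i=\mu_1+\dots+\mu_i$, $M_0=0$. Define

$$\mathcal N(m)=1+\sum_{i=1}^{k-1}\min\Big\{2,\ \log\frac{M_i}{M_{i-1}}\Big\}, \tag{1.4}$$

where the term with $i=1$ equals $2$. For $k\ge2$ we have $3+\log(k-1)\le\mathcal N\le2k-1$. The lower value is taken for equal $\mu_i$, the upper one for well separated $\mu_i$.

Section 2 collects basic properties. In Section 3 we bound $T$ by $\mathcal N$ times a stability constant, without any irrepresentability condition, and give for every $\hat c$ an operator that matches the bound up to a constant. Section 4 treats unit weights and bases close to the singular basis of an arbitrary operator. There the constant $2k-1$ is optimal, and irrepresentability for the true sign pattern does not protect the flow from false components. In Section 5 we assume that (1.1) succeeds for all sign patterns with one parameter, and show that the worst loss of the flow in tolerated noise is of order $\mathcal N$.

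## 2. Basic Properties and a Normalized Form

The dual variable

$$q(t)=\int_0^t(y-Bc(r))\,dr$$

satisfies $\langle q,b_j\rangle=w_js_j$. For two flows with data $y,y'$, monotonicity of the sign gives $\langle q-q',B(c-c')\rangle\ge0$, and hence

$$\|q(t)-q'(t)\|\le t\,\|y-y'\|. \tag{2.1}$$

In particular $\|q(t)\|\le t\|y\|$. Since $\|b_j\|\to0$, only finitely many indices can be active on a bounded time interval. The finite-dimensional theory of [7] and the uniqueness theorem of [4] therefore apply. The flow exists, is unique, and $c$ is piecewise constant. Taking $c$ right-continuous, we have:

- **(P1)** $c(t)$ minimizes $\|y-Bc\|$ among all $c$ with $s_j(t)\in\operatorname{sign}(c_j)$ for every $j$.
- **(P2)** The residual $\|y-Bc(t)\|$ is nonincreasing.

For exact data, (P1) shows that $T$ is the first time at which $s=\hat s$ on $S$. From then on the flow is stationary.

Let $I$ be a finite index set and $K=(B_I^*B_I)^{-1}$. For scale factors $\lambda_j>0$ we put

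$$H_{ji}=\frac{K_{ji}w_i}{\lambda_j},\qquad f_j=\frac{(KB_I^*y)_j}{\lambda_j},\qquad \gamma_j=\frac{c_j}{\lambda_j}. \tag{2.2}$$

Restricted to $I$, the flow and the optimality condition of (1.1) become, respectively,

$$H\dot s=f-\gamma\qquad\text{and}\qquad \alpha Hs=f-\gamma,\qquad\text{with } s_j\in\operatorname{sign}(\gamma_j). \tag{2.3}$$

We call $I$ *decoupled* if the $b_j$ with $j\in I$ are orthogonal to all other columns. In that case (2.3) describes the components in $I$ of the full solutions. For a single decoupled index one obtains the shrinkage rules of [4]:

$$c_j(t)\ne0\iff t|\langle b_j,y\rangle|\ge w_j,\qquad c_j^\alpha\ne0\iff|\langle b_j,y\rangle|>\alpha w_j. \tag{2.4}$$

We denote the maximum norm of a vector and the row sum norm of a matrix by $|\cdot|_\infty$. The orthogonal projection onto the orthogonal complement of the range of $B_S$ is denoted by $P$.

## 3. Recovery Time Estimates for Exact Data

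The proof of (1.3) in [12] uses a differential inequality for the Bregman distance, and related arguments bound extinction times of gradient flows (cf. [3]). We work instead with the distance of $q$ from the set of all source elements, and treat each scale of the coefficients separately. This removes the irrepresentability condition and gives a factor that stays bounded however much the coefficients differ in size.

**Theorem 3.1.** *Let $y=B\hat c$ and $0<m_j\le|\hat c_j|$ for $j\in S$. Let $J\supseteq S$ contain the support of $c(t)$ for all $t$, where $J$ may be the whole index set. Suppose that*

$$\sum_{j\in S}\frac{w_j}{m_j}h_j^2\le\tau\|Bh\|^2\qquad\text{for all $h$ with finite support in } J. \tag{3.1}$$

*Then $T\le\mathcal N(m)\,\tau\le(2k-1)\,\tau$.*

*Proof.* Number the indices so that $S=\{1,\dots,k\}$ and $\mu_j=w_jm_j$. Put

$$d_j=1-\hat s_js_j\in[0,2],\qquad D=\sum_{j\in S}\mu_jd_j,$$

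and consider the closed convex set

$$Z=\{z\in Y:\ \langle z,b_j\rangle\in w_j\operatorname{sign}(\hat c_j)\text{ for all }j\in J\}.$$

Fix $t$. By (3.1) and the Cauchy–Schwarz inequality, the functional $Bh\mapsto\sum_{j\in S}w_j(\hat s_j-s_j)h_j$ on the span of $(b_j)_{j\in J}$ has squared norm at most $\tau\sum_j\mu_jd_j^2$. If $\zeta$ is its Riesz representative, then $q+\zeta\in Z$. Thus $Z$ is nonempty and

$$V:=\frac1\tau\operatorname{dist}(q,Z)^2\le\sum_{j\in S}\mu_jd_j^2. \tag{3.2}$$

Let $z$ be the projection of $q$ onto $Z$. We have $\langle q,Bc\rangle=\sum_jw_j|c_j|\ge\langle z,Bc\rangle$. Therefore, between the jumps,

$$\tau\dot V=2\langle q-z,B(\hat c-c)\rangle\le2\langle q-z,B\hat c\rangle=-2\sum_{j\in S}w_j|\hat c_j|d_j\le-2D. \tag{3.3}$$

We bound $D$ from below in two ways. First, (3.2) gives $V\le2D$, so that $\tau\dot V\le-V$. Second, for every $i\le k$,

$$V-4M_{i-1}\le\sum_{j\ge i}\mu_jd_j^2\le\frac1{\mu_i}\sum_{j\ge i}\mu_j^2d_j^2\le\frac{D^2}{\mu_i}.$$

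Together with (3.3), this shows that $R_i=\sqrt{(V-4M_{i-1})/\mu_i}$ satisfies $\tau\dot R_i\le-1$ as long as $V>4M_{i-1}$.

The value $V=4M_i$ corresponds to $R_i=2$. Hence $V$ passes from $4M_i$ to $4M_{i-1}$ in time at most $\tau\min\{2,\log(M_i/M_{i-1})\}$. Initially $V\le M_k\le4M_{k-1}+\mu_k$, so $V\le4M_{k-1}$ holds by time $\tau$. Adding these times, we find $V=0$ from time $\mathcal N\tau$ on. Then $s=\hat s$ on $S$, and (P1) gives $c=\hat c$. $\square$

There are three natural choices of $J$.

- For the whole index set, a finite $\tau$ exists exactly if $\phi_j$ lies in the range of $A^*$ for all $j\in S$. This is the range condition of [5].
- Suppose only the source condition of [4], namely $\langle z,b_j\rangle\in w_j\operatorname{sign}(\hat c_j)$ for some $z$ and all $j$. The computation (3.3) shows that $\|q-z\|$ is nonincreasing. We may thus take the finite set $J=\{j:w_j\le2\|z\|\|b_j\|\}$, and $\tau$ is finite by injectivity.
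- If no false components occur, we take $J=S$. The best $\tau$ is then the largest eigenvalue of $K\operatorname{diag}(w_j/m_j)$. It equals the spectral radius of the matrix $H$ in (2.2) for $I=S$ and $\lambda=m$.

With unit weights and constant $m_j=\min_{i\in S}|\hat c_i|$, the last choice replaces the numerator in (1.3) by $3+\log(k-1)$ for $k\ge2$. With $m_j=|\hat c_j|$, the best $\tau$ in the singular basis equals $T$. So $\mathcal N$ measures the cost of leaving the singular basis. We now show that this cost occurs for every $\hat c$, in a situation where the variational method does not pay it.

**Theorem 3.2.** *Let the weights, a sparse vector $\hat c$ and $0<\varepsilon\le\frac12$ be given. Put $m_j=|\hat c_j|$ and $\kappa=3+\log(1+100/\varepsilon^2)$. There are linearly independent vectors $(b_j)_{j\in S}$ with the following properties, for any completion to an operator in which $S$ is decoupled.*

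*(i) The matrix $H$ for $I=S$ and $\lambda=m$ has its eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and $|H|_\infty\le6$. In particular (3.1) holds with $\tau=1+\varepsilon$, and for exact data $c^\alpha$ has the sign pattern of $\hat c$ whenever $\alpha<\frac16$.*

*(ii) For exact data $T\ge\mathcal N(m)/\kappa$, and at every time $t<T$ there is $j\in S$ with $|s_j(t)|<1$.*

*Proof.* Changing signs of columns, we may assume $\hat c\ge0$. We number $S$ as in the previous proof and put $\rho=\varepsilon^2/100$. The indices will be divided into groups such that each group, while returning to the active set, drives the next one out.

*The groups.* Let $i_0=1$, and let $i_{n+1}$ be the least $i\le k$ with $M_i\ge(1+1/\rho)M_{i_n}$, as long as there is one. Denote the last of these indices by $i_L$. Put $I_L=\{1\}$ and $I_{L-n}=\{i_{n-1}+1,\dots,i_n\}$ for $1\le n\le L$, and add the indices beyond $i_L$ to $I_0$. The masses $\nu_l=\sum_{j\in I_l}\mu_j$ satisfy $\nu_{l+1}\le\rho\nu_l$.

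Each $i_n$ contributes at most $2$ to (1.4). The indices strictly between two consecutive $i_n$ contribute at most $\log(1+1/\rho)$ in total, and so do those beyond $i_L$. Hence

$$\mathcal N\le\kappa(L+1). \tag{3.4}$$

If $L=0$ we take for $H$ the identity, which gives $T=1$. Let $L\ge1$ from now on.

*The matrix.* Put $\theta_L=0$ and $\theta_l=(2+\theta_{l+1})\nu_{l+1}/\nu_l$ for $1\le l<L$, so that $0\le\theta_l\le3\rho$. We define a matrix $Q$ with indices $0,\dots,L$. On the indices $1,\dots,L$ it is tridiagonal, with

$$Q_{ll}=1+\theta_l,\qquad Q_{l,l+1}=\theta_l,\qquad Q_{l+1,l}=2+\theta_{l+1}.$$

The remaining entries are, for $l\ge1$,

$$Q_{l0}=1-\sum_{r\ge2}Q_{lr},\qquad Q_{0l}=\frac{\nu_l}{\nu_0}Q_{l0},\qquad Q_{00}=1-\sum_{r\ge2}Q_{0r}. \tag{3.5}$$

Explicitly, $Q_{10}=1-\theta_1$, $Q_{20}=-2\theta_2$, and $Q_{l0}=-2-3\theta_l$ for $l\ge3$. All entries have modulus at most $3$. The matrix $E=Q-\mathrm{Id}$ satisfies $|E|_\infty\le5$ and $\nu_lE_{lr}=\nu_rE_{rl}$.

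Thus $E$ is similar to the symmetric matrix with entries $\sqrt{\nu_l/\nu_r}\,E_{lr}$. These are bounded by $3\rho$ on the diagonal and by $3\rho^{|l-r|/2}$ elsewhere. The eigenvalues of $E$ therefore have modulus at most

$$3\rho+\frac{6\sqrt\rho}{1-\sqrt\rho}\le10\sqrt\rho=\varepsilon.$$

Now set

$$H_{ji}=\delta_{ji}+E_{lr}\frac{\mu_i}{\nu_r}\qquad(j\in I_l,\ i\in I_r).$$

This matrix is self-adjoint for the inner product with weights $\mu_j$. It acts as $Q$ on vectors that are constant on each group, and as the identity on their orthogonal complement. Its eigenvalues thus lie in $[1-\varepsilon,1+\varepsilon]$, and $|H|_\infty\le6$.

The matrix $K_{ji}=\mu_jH_{ji}/(w_jw_i)$ is symmetric and positive definite. We choose vectors $b_j$ with Gram matrix $K^{-1}$, so that $H$ is the matrix in (2.2). For exact data $f=\mathbf 1$. If $\alpha<\frac16$, then $s=\mathbf 1$ and the positive vector $\gamma=\mathbf 1-\alpha H\mathbf 1$ satisfy the optimality condition. This proves (i).

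*The flow.* We write down a solution that is constant on each group, that is, a solution of $Q\dot s=\mathbf 1-\gamma$. Let $e_0,\dots,e_L$ be the unit vectors and $e_{L+1}=0$.

On $[0,1)$ take $\dot s=\mathbf 1-e_1$. By (3.5) this gives $\gamma=0$, and it leads to $s(1)=\mathbf 1-e_1$.

On $[l,l+1)$, for $1\le l\le L$, take $\dot s=e_l-e_{l+1}$. This moves $s$ from $\mathbf 1-e_l$ to $\mathbf 1-e_{l+1}$. The entries of $\gamma=\mathbf 1-Q\dot s$, as far as the indices exist, are

$$\gamma_l=\gamma_{l+1}=0,\qquad\gamma_{l+2}=3+\theta_{l+2},\qquad\gamma_{l-1}=1-\theta_{l-1}\ \ (l\ge2),\qquad\gamma_0\ge1-6\rho.$$

All other entries equal $1$. So $\gamma$ vanishes on the moving groups and is positive on the others, where $s=1$. By uniqueness this is the flow. Hence $T=L+1$, and (3.4) gives (ii). $\square$

## 4. Sparsity Close to the Singular Basis

Throughout this section $A$ is an arbitrary compact injective operator on an infinite-dimensional space, and $w_j=1$. We call an orthonormal basis *$\varepsilon$-close* if it arises from a suitably numbered singular basis by changing finitely many vectors, each by at most $\varepsilon$ in norm.

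Triangular constructions with separated scales are known from the study of (1.1), cf. [11]. The next lemma shows that the singular values of $A$ already provide the separation needed to realize any triangular system.

**Lemma 4.1.** *Let $H$ be a lower triangular $n\times n$ matrix with unit diagonal, and let $\varepsilon>0$. There are an $\varepsilon$-close basis in which $I=\{1,\dots,n\}$ is decoupled, and scale factors $\lambda_j$, such that the matrix $H'$ given by (2.2) satisfies $|H'-H|_\infty\le\varepsilon$. Moreover, the eigenvalues of $H'$ and those of the Gram matrix of $(\sqrt{\lambda_j}\,b_j)_{j\in I}$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*Proof.* The singular values are positive and tend to zero. For any $\rho>0$ we can therefore choose singular vectors $u_1,\dots,u_n$ such that $\lambda_j=\|Au_j\|^{-2}$ satisfies $\lambda_{j+1}\le\rho\lambda_j$. Let $\Lambda=\operatorname{diag}(\lambda_j)$.

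As $\rho\to0$ we have $\Lambda H\Lambda^{-1}\to\mathrm{Id}$. Write $\Lambda H\Lambda^{-1}=UR$ with $U$ orthogonal and $R$ upper triangular with positive diagonal. Both factors tend to the identity. Put $\phi_j=\sum_iU_{ji}u_i$ and keep all other singular vectors. Then $I$ is decoupled, $K=U\Lambda U^T$, and

$$H'=\Lambda^{-1}U\Lambda U^T=H\,(\Lambda^{-1}R^{-1}\Lambda)\,U^T.$$

The conjugation multiplies the entries of the upper triangular matrix $R^{-1}$ by factors at most one and fixes its diagonal. Hence $H'\to H$, and all eigenvalues of $H'$ tend to $1$. The Gram matrix in the statement is $\Lambda^{1/2}K^{-1}\Lambda^{1/2}$, which is similar to $(H')^{-1}$. $\square$

To solve a triangular system we introduce the inputs

$$g_l=f_lt-\big((H-\mathrm{Id})s\big)_l. \tag{4.1}$$

For the variational method with $t=1/\alpha$, equation (2.3) says that $s_l$ is the projection of $g_l$ onto $[-1,1]$. For the flow it says $\dot s_l+\gamma_l=\dot g_l$. Thus $s_l$ follows the increments of $g_l$, except that it is held at $\pm1$. This is the stop operator, which is Lipschitz with constant $2$ in the supremum norm and satisfies $|\dot s_l|\le|\dot g_l|$ (cf. [2]). If $H$ is lower triangular with unit diagonal, these rules determine $s_1,s_2,\dots$ in turn.

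**Lemma 4.2.** *Let $H$ be lower triangular with unit diagonal. Let $s$ solve (2.3) for $(H,f)$, and let $s'$, with inputs $g'$, solve it for a pair $(H',f')$ of the form (2.2). With constants depending only on $H$ and $f$, the variational solutions satisfy*

$$|s'-s|_\infty\le C\big(|H'-H|_\infty+|f'-f|_\infty/\alpha\big).$$

*If $\eta=|H'-H|_\infty+|f'-f|_\infty$ is small enough, the flows satisfy $|s'(t)-s(t)|_\infty\le C\eta(1+t)$ and, uniformly for almost all $t$,*

$$\dot g_l'=f_l-\sum_{r<l}H_{lr}\dot s_r'+O(\eta). \tag{4.2}$$

*Proof.* We have

$$g_l'=f_lt-\sum_{r<l}H_{lr}s_r'+\big[(f'-f)t-(H'-H)s'\big]_l.$$

Since $|s'|_\infty\le1$, the bracket is bounded by $t|f'-f|_\infty+|H'-H|_\infty$. Both estimates for $s'-s$ follow by induction on $l$, using the Lipschitz property of the projection or of the stop operator.

For the flow, the derivative of the bracket is bounded by $\eta(1+|\dot s'|_\infty)$. From $|\dot s_l'|\le|\dot g_l'|$ we obtain inductively $|\dot s'|_\infty\le C(1+\eta|\dot s'|_\infty)$. For small $\eta$ this bounds $\dot s'$, and (4.2) follows. $\square$

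We can now identify the best constant in Theorem 3.1.

**Theorem 4.3.** *For every $k\ge1$ and $\varepsilon>0$ there are an $\varepsilon$-close basis and a vector $\hat c$ with $k$ nonzero entries such that (3.1) holds on the whole index set with $m_j=|\hat c_j|$ and $\tau=1+\varepsilon$, while*

$$T\ge2k-1-\varepsilon.$$

*For exact data and $\alpha\le\frac14$, the variational method finds the correct sign pattern, also if the signs of $\hat c$ are changed arbitrarily.*

*Proof.* We may assume $\varepsilon<1$. Consider the triangular system with $f=\mathbf 1$ and inputs

$$g_1=t,\qquad g_l=t-2s_{l-1}\quad(2\le l\le k).$$

We claim that $s_l(t)=t-(2l-2)$ on $[2l-3,2l-1]\cap[0,\infty)$, and that $s_l=1$ afterwards. This is clear for $l=1$. If it holds for $l$, then $g_{l+1}$ has slope $-1$ on that interval and slope $1$ afterwards. For $l\ge2$ the interval has length $2$. For $l=1$ it has length $1$, and $s_2(0)=0$. In both cases $s_{l+1}(2l-1)=-1$, and the claim follows for $l+1$.

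In particular $s_k(2k-1-\varepsilon)<1$. Apply Lemma 4.1 with sufficiently high accuracy and put $\hat c_j=\lambda_j$ for $j\le k$. By Lemma 4.2 we also have $s_k'(2k-1-\varepsilon)<1$, which bounds $T$ from below. The eigenvalue bound gives $\tau=1+\varepsilon$. The last assertion follows from (2.3) and $|H'|_\infty<4$. $\square$

So the factor $2k-1$ cannot be lowered for any operator, although the factor is $1$ in the singular basis itself. The next example concerns false components directly. Its basis vectors are finite combinations of singular vectors. The source condition therefore holds with a subgradient that vanishes outside $S$, which is the favourable case singled out in [4].

**Theorem 4.4.** *For every $p\ge1$ and $\varepsilon>0$ there are an $\varepsilon$-close basis, a vector $\hat c$ with support $S=\{1,2,3\}$, and constants $C,\alpha_0>0$ with the following properties, where $F=\{4,\dots,p+3\}$.*

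*(i) If $\alpha\ge C\|y-B\hat c\|$, then $c^\alpha$ has no false component. If in addition $\alpha\le\alpha_0$, it has the sign pattern of $\hat c$.*

*(ii) Let $y=B\hat c+\delta\sum_{j\in F}b_j$ with $\delta\ge0$ sufficiently small. There is $t_1>2.9$ such that $c(t)$ misses a true component for every $t<t_1$ and has $p$ false components for $2.9\le t<t_1$. If $\delta>0$, these remain for all later times.*

*(iii) Let $y=B\hat c+\delta\xi$, where $\xi$ is a standard Gaussian vector in the span of $b_1,\dots,b_{p+3}$. As $\delta\to0$, the probability that $c(t)$ has support $S$ for some $t$ has upper limit at most $2^{-p}+\varepsilon$.*

*Proof.* We use the triangular system with $f=(1,\frac12,1,0,\dots,0)$ and

$$g_1=t,\qquad g_2=\tfrac12t,\qquad g_3=t+3s_1-4s_2,\qquad g_j=\tfrac56(-5s_1+2s_2+3s_3)\quad(j\in F).$$

We realize it by Lemma 4.1 with sufficiently high accuracy and put $\hat c_j=\lambda_jf_j$. For both methods the triangular system has $s_1=\min\{t,1\}$ and $s_2=\min\{t/2,1\}$. Hence $g_3$ equals $2t$ on $[0,1]$, $3-t$ on $[1,2]$, and $t-1$ afterwards.

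(i) For the variational method $s_3=\min\{2t,1\}$. As $t=1/\alpha$ increases, $(s_1,s_2,s_3)$ traces the polygonal line with vertices

$$(0,0,0),\qquad(\tfrac12,\tfrac14,1),\qquad(1,\tfrac12,1),\qquad(1,1,1).$$

At these points $g_j$ equals $0,\frac56,-\frac56,0$. Thus $|s_j|\le\frac56$ for all $\alpha$ and all $j\in F$.

If $\alpha\ge C\|y-B\hat c\|$ with $C$ large, then $|f'-f|_\infty/\alpha$ is small, and Lemma 4.2 gives $|s_j'|<1$ on $F$. The coefficients outside $S\cup F$ vanish by (2.4). Finally, $\gamma'=f'-\alpha H's'$ is positive on $S$ for small $\alpha$.

(ii) For the flow, the stop operator discards the overshoot of $g_3$. Consequently $s_3=|t-2|$ on $[1,3]$. Now take any data for which the quantity $\eta$ of Lemma 4.2 is small. Then $|s_2'|<1$ on $[0,1.5]$ and $|s_3'|<1$ on $[1.5,2.05]$.

By (4.2), the inputs $g_1'$ and $g_2'$ have slopes $1+O(\eta)$ and $\frac12+O(\eta)$. Hence $s_1'=s_2'=1$ for $t\ge2.05$. From that time on, again by (4.2), $s_3'$ increases with slope $1+O(\eta)$ until it reaches $1$ at a time $t_1=3+O(\eta)$. So a true component is missing on all of $[0,t_1)$.

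For $j\in F$ we have $\dot g_j'=\frac52+O(\eta)$ on $(2.05,t_1)$. Thus $g_j'$ increases by more than $2$ on $[2.05,2.9]$. It follows that $s_j'=1$ and $\gamma_j'=\dot g_j'>0$ on $[2.9,t_1)$. In particular

$$s_j'(t_1)=1\qquad\text{for all }j\in S\cup F. \tag{4.3}$$

For the data in (ii), (P1) now shows that $c(t_1)$ equals $\hat c$ on $S$ and $\delta$ on $F$. The residual vanishes, so the flow is stationary afterwards.

(iii) Fix $\xi$ and let $\delta$ be small enough. The support differs from $S$ before $t_1$, and (4.3) holds. The least squares solution on $S$ is positive and hence admissible in (P1) at time $t_1$. Its residual is $\delta P\xi$.

Suppose that $\langle Pb_j,\xi\rangle>0$ for some $j\in F$. Adding a small positive $j$-th coefficient then reduces the residual. By (P1) and (P2), $\|y-Bc(t)\|<\|Py\|$ for all $t\ge t_1$, so $c(t)$ is never again supported in $S$.

The upper limit is therefore at most the probability that $\langle Pb_j,\xi\rangle\le0$ for all $j\in F$. As the accuracy in Lemma 4.1 increases, the Gram matrix of $(\sqrt{\lambda_j}Pb_j)_{j\in F}$ tends to the identity, and this probability tends to $2^{-p}$. $\square$

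The proof of (i) shows that the strict irrepresentability condition of [10, 15] holds for the true sign pattern. This condition, which suffices for the variational method, is thus not sufficient for the flow under any stopping rule.

## 5. Inverse Scale Space vs. Variational Method for Noisy Data

In view of Theorem 4.4, a positive comparison must ask more of the variational method. We require that one parameter works for all sign patterns. Given $S$ and positive numbers $(m_j)_{j\in S}$, the condition on $\alpha,\delta>0$ is:

**(V)** Whenever $\hat c$ has support $S$, $|\hat c_j|=m_j$ on $S$, and $\|y-B\hat c\|\le\delta$, the minimizer $c^\alpha$ has the sign pattern of $\hat c$.

No further assumption on the operator is needed. As in [12], we first run the flow on $S$ and then verify that the other indices stay inactive.

**Theorem 5.1.** *Assume (V) and let $\mathcal N=\mathcal N(m)$. Let $\hat c$ have support $S$ with $|\hat c_j|\ge m_j$, and let*

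$$\|y-B\hat c\|<\frac{\delta}{1+\mathcal N}.$$

*Then the flow has no false component up to time $t_*=(1+\mathcal N)/\alpha$. Moreover, $c(t_*)$ is the least squares solution on $S$, and it has the sign pattern of $\hat c$.*

*Proof.* Let $K=(B_S^*B_S)^{-1}$ and $W=\operatorname{diag}(w_j)_{j\in S}$. Consider signs $v\in\{\pm1\}^S$ and noise $\xi$ with $\|\xi\|\le\delta$. By (V) and the optimality condition, the corresponding minimizer and its residual are

$$(m_jv_j)_{j\in S}+KB_S^*\xi-\alpha KWv\qquad\text{and}\qquad P\xi+\alpha B_SKWv.$$

Choose for $v$ the signs of the $j$-th row of $K$, so that $v_j=1$, and use both $\xi$ and $-\xi$. Positivity of the $j$-th coefficient gives

$$|(KB_S^*\xi)_j|+\alpha\sum_{i\in S}|K_{ji}|w_i<m_j\qquad(j\in S,\ \|\xi\|\le\delta). \tag{5.1}$$

Outside $S$, the optimality condition gives

$$|\langle b_j,\ \alpha^{-1}P\xi+B_SKWv\rangle|\le w_j\qquad(j\notin S,\ \|\xi\|\le\delta). \tag{5.2}$$

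By convexity, (5.2) extends to all $v\in[-1,1]^S$. By (5.1), the matrix $H$ for $\lambda=m$ has $|H|_\infty<1/\alpha$. Thus (3.1) holds on $J=S$ with $\tau=1/\alpha$.

Now let $\hat c$ and $y$ be as in the theorem, and put $\xi=y-B\hat c$. The flow restricted to $S$ coincides with the restricted flow for the exact data $B\tilde c$, where $\tilde c=\hat c+KB_S^*\xi$. By (5.1), $\tilde c$ has the signs of $\hat c$ and

$$|\tilde c_j|\ge\frac{\mathcal N}{1+\mathcal N}\,m_j.$$

Rescaling $m$ by this factor leaves $\mathcal N$ unchanged and multiplies $\tau$ by $(1+\mathcal N)/\mathcal N$. By Theorem 3.1, applied to $B_S$, the restricted flow reaches $\tilde c$ by time $t_*$.

Its dual variable is $q(t)=tP\xi+B_SKWs(t)$. By (5.2), we have $|\langle q(t),b_j\rangle|\le w_j$ for all $j\notin S$ as long as $\alpha t\|\xi\|\le\delta$. This holds beyond $t_*$, so by uniqueness the restricted flow is the full flow on that interval. $\square$

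The loss in the noise level cannot be avoided, even if the stopping time is chosen with knowledge of $\hat c$.

**Theorem 5.2.** *Let the weights, a sparse vector $\hat c$ and $p\ge1$ be given, and put $m_j=|\hat c_j|$. There are a compact injective operator and $\delta>0$ such that (V) holds with $\alpha=\frac17$, and there are data with*

$$\|y-B\hat c\|=\frac{63\sqrt p\,\delta}{\mathcal N(m)}$$

*for which, at every time, the flow misses a true component or has $p$ false components.*

*Proof.* Take the columns of Theorem 3.2 for $\varepsilon=\frac12$. Then $\kappa=3+\log401<9$, so $T\ge\mathcal N/9$. Choose $\delta$ so small that noise of norm at most $\delta$ changes each $f_j$, $j\in S$, by less than $\frac17$.

For $j\notin S$ let $b_j=\beta_j\psi_j$, with orthonormal vectors $\psi_j$ orthogonal to the range of $B_S$. Take $\beta_j=w_j/(7\delta)$ on a set $F$ of $p$ indices. Elsewhere take $0<\beta_j\le w_j/(7\delta)$ with $\beta_j\to0$. Condition (V) follows from $|H|_\infty\le6$, (2.3) and (2.4).

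Now put $y=B\hat c+(63\delta/\mathcal N)\sum_{j\in F}\psi_j$. By (2.4), the components in $F$ are nonzero from time $\mathcal N/9\le T$ on. The flow on $S$ is the one for exact data, and it misses a true component at all times before $T$. $\square$

The case $p=1$ matches Theorem 5.1 up to an absolute constant, which we have not tried to optimize. Larger $p$ shows that, at the noise level $\delta$ tolerated by the variational method, the flow may have to accept $\lfloor(\mathcal N/63)^2\rfloor$ false components in order to contain all true ones. The same construction works for random noise.

**Corollary 5.3.** *Let $w_j=1$, $k\ge2$ and $|\hat c_j|=1$ on $S$. Complete the columns of Theorem 3.2 for $\varepsilon=\frac12$ by $p$ orthonormal columns orthogonal to them. For fixed $\beta>0$, let the noise be white Gaussian with standard deviation $1/(\beta\sqrt{2\log p})$. Then, with probability tending to one as $p\to\infty$:*

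*(i) if $6<1/\alpha<\beta$, the minimizer $c^\alpha$ has the sign pattern of $\hat c$;*

*(ii) if $\beta<\frac19\log k$, the support of $c(t)$ differs from $S$ for every $t$.*

*Proof.* In probability, the noise in the range of $B_S$ tends to zero, and $\max_{j\notin S}|\langle b_j,y\rangle|$ tends to $1/\beta$. Assertion (i) follows from $|H|_\infty\le6$, (2.3) and (2.4).

In case (ii) we have $\beta<\mathcal N/9\le T$. Fix $t_0$ with $\beta<t_0<T$. By (2.4), with probability tending to one a false component is present for all $t\ge t_0$. For exact data, the continuous function $\min_{j\in S}|s_j(t)|$ stays below $1$ on $[0,t_0]$. By (2.1), applied to $B_S$, the same holds for the noisy data with probability tending to one. $\square$

In this example the columns outside $S$ are orthogonal to those in $S$, and the eigenvalues of $B^*B$ lie in $[\frac23,2]$. The factor $\log k$ in the signal strength required in [12] can therefore not be replaced by any $o(\log k)$.

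We thus arrive at three regimes for the treatment of false components:

- In the singular basis the two methods apply the same thresholds, as shown in [4].
- If the variational method succeeds for all sign patterns with one parameter, the flow succeeds as well. It may need a time longer, and a noise level smaller, by a factor of order $\mathcal N$. This factor ranges from $\log k$ for comparable weighted coefficients to $k$ for well separated ones.
- If the variational method is only known to succeed for the true sign pattern, the flow can fail at arbitrarily small noise levels. For unit weights this happens with three coefficients, for every operator of infinite rank, and arbitrarily close to its singular basis.
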